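# The Complexity of Safe Model-Free Planning with Few Fluents

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan is safe with respect to a set of observed trajectories if it succeeds in every action model consistent with them. When the trajectories are fully observed, safe plans can be found by searching the state space, so small domains are easy. We ask whether this remains true under partial observability, and show that it does not. Deciding whether a safe plan exists is PSPACE-complete with a single Boolean fluent and at most two actions per trajectory, and the shortest safe plan can be exponentially long. We then classify, for every number of fluents, two related problems. The conformant problem produced by the EPI-SAM algorithm is polynomial for one fluent and PSPACE-complete for two or more. If the agent observes the state during execution, safe planning is polynomial for one fluent, coNP-complete for every larger fixed number, and PSPACE-complete in general.

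## 1 Introduction

An agent that has no model of its actions may still have recordings of their execution. Safe model-free planning [Stern and Juba, 2017] asks for a plan whose success these recordings guarantee. With fully observed states, the SAM algorithm reduces this task to classical planning over the original fluents. Juba, Le, and Stern [2023] (see also Le et al. [2024]) studied recordings in which some values are masked. Their EPI-SAM algorithm compiles the recordings into a conformant planning problem, and they suggest contingent planning for agents that can sense during execution. Both formalisms are much harder than classical planning in general. The compilation also adds a hidden fluent for every possible effect, so even a tiny domain yields a large problem.

In this paper, we ask *whether safe planning from masked trajectories is easy when the domain has few states.* The extreme case is a domain with one fluent, where the task is to change one bit from 0 to 1. Every solvable classical problem of this kind has a plan of length one. Nevertheless, we prove that the safe version is PSPACE-complete. The reason is that each possible precondition has its own consequences for the effects of other actions. A safe plan must keep track of all these possibilities, and each one acts as a separate bit of memory.

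We also show that more fluents never raise the complexity above PSPACE. Finally, we determine how the answer changes for the plans accepted by EPI-SAM and for agents with sensors. Table 1 lists the results.

| Solution concept | One fluent | Any fixed number ≥ 2 | Unbounded |
|---|---|---|---|
| Safe plan | PSPACE-complete | PSPACE-complete | PSPACE-complete |
| EPI-SAM plan | in P | PSPACE-complete | PSPACE-complete |
| Safe policy | in P | coNP-complete | PSPACE-complete |

Table 1: Complexity of deciding whether a solution exists, by number of fluents.

## 2 Background and Problem Definition

A *state* assigns 0 or 1 to each fluent in a set $F$. An *action model* gives each action a precondition and an effect, both partial states. Thus an action may *require* $f=v$, and it either *sets* $f$ to some value or is *idle* on $f$. For a model $M$ and an action sequence $w$, let $M_f(v,w)$ be the value of $f$ after the effects of $w$ are applied from the value $v$, ignoring preconditions. This is the value set by the last action of $w$ that is not idle on $f$, or $v$ if there is none.

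A *trajectory* alternates states and actions, and any of its values may be masked, written "?". A model is *consistent* with a trajectory if the masked values can be filled in to give a valid execution. We write $[s,w,s']$ for the trajectory with actions $w$, first partial state $s$, last partial state $s'$, and all intermediate values masked.

An instance consists of $F$, an initial state $I$, a partial goal state $G$, and a set $\mathcal T$ of trajectories. Its actions are those occurring in $\mathcal T$, and $n$ is their number. Let $\mathcal V$ be the set of models consistent with all of $\mathcal T$, which we assume is nonempty.

**Definition 2.1 (Solution concepts).**

1. A *safe plan* is an action sequence that is applicable in $I$ and achieves $G$ in every model in $\mathcal V$.
2. An *EPI-SAM plan* does so in every model that takes its preconditions from one member of $\mathcal V$ and its effects from a possibly different member.
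3. A *policy* maps each history of fully observed states and actions to an action or to "stop". It is *safe* if, in every model in $\mathcal V$, its execution from $I$ uses only applicable actions and stops in a goal state.

EPI-SAM imposes every precondition that occurs in some member of $\mathcal V$, and lets the effects range over those of the members of $\mathcal V$ [Juba et al., 2023, Lemmas 4.2 and 4.3]. Item 2 therefore describes the solutions of its conformant problem. Every EPI-SAM plan is safe, but the converse fails.

**Example 2.2.** Take one fluent, $I=0$, $G=1$, and $\mathcal T=\{[0,ab,1]\}$. The plan $ab$ is safe. However, $b$ may require 1 (if $a$ sets 1) or require 0 (if $a$ is idle). No EPI-SAM plan can use $b$, and since $a$ may be idle, no EPI-SAM plan exists.

Juba et al. describe EPI-SAM as solving every problem that a safe algorithm can solve. Their formal theorem compares it with other *action models*, and the example shows that the comparison does not extend to individual plans.

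**Theorem 2.3.** *The complexity of each existence problem is as stated in Table 1.*

Sections 3–6 prove this theorem. With one fluent we take $I=0$ and $G=1$, since the other cases are symmetric or trivial, and we write $M(v,w)$. Hardness extends to larger numbers of fluents by adding fluents that are 0 in $I$ and observed to be 0 throughout $\mathcal T$. No consistent model requires or sets the value 1 for such a fluent.

Classical planning is PSPACE-complete [Bylander, 1994], and conformant planning is EXPSPACE-complete [Haslum and Jonsson, 1999, Rintanen, 2004]. Amir and Chang [2008] represent the models consistent with partial observations by formulas that factor over fluents. Aineto and Scala [2024] describe the consistent models under full observability. Bachor et al. [2025] study the complexity of finding a domain in which a given plan is non-redundant. Nguyen et al. [2013] plan robustly when possible preconditions and effects are given as annotations.

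The closest complexity results that we know of show PSPACE-completeness for deterministic POMDPs [Bonet, 2009] and for reachability in an explicit list of environments [van der Vegt et al., 2023]. There, the number of states grows with the input, and the reduction chooses the possible dynamics freely. Here there may be just two states, and $\mathcal V$ can be shaped only through successful executions. Moreover, every action introduced for that purpose becomes available to the planner.

## 3 Exact Safe Planning

Our upper bounds use one subroutine. Its main step, eliminating actions that must be idle, comes from Algorithm 2 of Juba et al. [2023].

**Algorithm 1** Consistency Test

```
Input: trajectories; conditions M_f(v,w) = v';
       at most one assumption "b requires f = v"
1 if there is an assumption, write f = v into every state preceding b,
    and return false if this contradicts an observation
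2 foreach fluent f do
3   L ← the given conditions on f, as triples (v,w,v')
4   add (v,w,v') for all consecutive observations v, v' of f in a
      trajectory, where w lists the actions between them
5   add (v',w,v') for the first observation v' of f in each trajectory,
      where w lists the actions before it
6   while an action ends the words of two triples with different v' do
7     erase that action from all words in L
8   if L contains (v, empty word, 1−v), return false
9 return true
```

**Lemma 3.1.** *Algorithm 1 decides in polynomial time whether some $M\in\mathcal V$ satisfies the conditions and the assumption.*

*Proof.* Removing preconditions preserves consistency, so we may omit all but the assumed one. Line 1 accounts for it. The remaining constraints concern effects and separate over fluents. Lines 4–5 express them exactly, because some $v$ satisfies $M_f(v,w)=v'$ if and only if $v=v'$ does.

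An action chosen in line 6 is idle on $f$ in every solution, so erasing it preserves solvability. This happens at most $n$ times per fluent. Afterwards, a triple as in line 8 is unsatisfiable. If there is none, let each action that ends a word set the unique value demanded of it, and let all other actions be idle. This satisfies every triple. □

**Theorem 3.2.** *For both safe plans and EPI-SAM plans, a given plan can be verified in polynomial time, and plan existence is in PSPACE. If a plan exists, there is one of length less than $3\cdot n!$.*

*Proof.* A plan $\pi$ is unsafe exactly when some $M\in\mathcal V$ satisfies one of the following:

- an action $b$ follows a prefix $w$ of $\pi$, requires $f=v$, and $M_f(I[f],w)=1-v$;
- the goal contains $f=v$, and $M_f(I[f],\pi)=1-v$.

Each possibility takes one call to Algorithm 1. For EPI-SAM plans, we test the precondition and the value in two separate calls.

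Let the *record* of $w$ be the word obtained by keeping only the last occurrence of each action. This is the latest appearance record of automata theory [Gurevich and Harrington, 1982]. It determines $M_f(v,w)$ for all $M,f,v$, and hence all the tests above. The record of $wb$ depends only on $b$ and the record of $w$. Plans are therefore paths in a graph on the records, whose edges and goal nodes can be recognized in polynomial time. There are $\sum_{k=0}^n n!/k!<3\cdot n!$ records, each of polynomial size. The claims follow from NPSPACE = PSPACE [Savitch, 1970]. □

Searching this graph gives a complete safe planner whose running time is $n!$ times a polynomial, for any number of fluents.

## 4 Safe Plans with One Fluent

**Theorem 4.1.** *Deciding whether a safe plan exists is PSPACE-hard with one fluent and at most two actions per trajectory. Under the same restrictions, there are solvable instances whose shortest safe plan has length $2^{\Omega(n)}$.*

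Two actions per trajectory are necessary. Suppose that every trajectory has one action. If $[0,a,1]\in\mathcal T$, then $a$ is a safe plan. If there is no such trajectory, take any consistent model, remove its preconditions, and make idle every action that sets 1. The result is consistent and has no plan.

**Programs.** A *program* has a set $X$ of atoms, an initial memory $X_0\subseteq X$, a set of locations including a start and a final location, and instructions $1,\dots,m$. Instruction $j$ can be executed at location $\mathrm{src}(j)$ if the memory $S$ contains an atom $x_j$. It moves to $\mathrm{tgt}(j)$ and changes the memory to $(S\cup \mathrm{Add}_j)\setminus \mathrm{Del}_j$. We may assume $x_j\notin\mathrm{Add}_j$.

Deciding whether some run reaches the final location is PSPACE-hard, by reduction from classical planning. Use one atom per literal and one atom that is always present. Represent each action by a cycle through the start location, which tests the preconditions one at a time and applies the effects in its last instruction. A path to the final location tests the goal.

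For convenience, let $\mathrm{tgt}(0)$ be the start location and let $\mathrm{Del}_0=X\setminus X_0$.

**The Trajectories.** The *core* actions are $U=\{u_0,\dots,u_m\}$, $D=\{d_1,\dots,d_m\}$, and two further actions $g,h$. The *sign* $\sigma(a)$ is 0 for $a\in D$ and 1 for the other core actions. Instruction $j$ will be simulated by $d_ju_j$.

Table 2 lists the *hypotheses* $(b,v)$, read as "$b$ requires $v$". Each has a set $C(b,v)\subseteq U\cup D$.

| Hypothesis | $C(b,v)$ | Purpose |
|---|---|---|
| $(u_0,0)$ | $U$ | $u_0$ is used only once |
| $(u_j,0)$ | $U\cup\{d_j\}$ | $u_j$ follows $d_j$ |
| $(u_j,1)$ | $\{u_0\}$ | the run has started |
| $(d_j,0)$ | $\{d_i:x_j\in\mathrm{Add}_i\}\cup\{u_i:x_j\in\mathrm{Del}_i\}$ | $x_j$ is in memory |
| $(d_j,1)$ | $D\cup\{u_i:\mathrm{tgt}(i)=\mathrm{src}(j)\}$ | the location is $\mathrm{src}(j)$ |
| $(g,1)$ | $D\cup\{u_i:\mathrm{tgt}(i)\text{ is final}\}$ | the location is final |
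| $(h,1)$ | $D$ | $h$ cannot precede $g$ |

Table 2: The hypotheses, for $1\le j\le m$.

By inspection, every hypothesis with $b\in U\cup D$ satisfies
$$b\in C(b,v)\iff \sigma(b)\ne v. \tag{1}$$

Call $(a,b)$ a *link* if $(b,\sigma(a))$ is a hypothesis and $a\in C(b,\sigma(a))$. We also declare $(h,g)$ a link. By (1), every link has $a\ne b$. Each link receives two fresh *helper* actions $y,z$. The set $\mathcal T$ consists of:

- **(T1)** $[?,a,\sigma(a)]$ for every core action $a$, together with $[0,u_0,?]$, $[1,g,?]$ and $[1,h,?]$.
- **(T2)** $[?,ab,?]$ for every hypothesis $(b,v)$ and every $a\in(U\cup D)\setminus C(b,v)$ with $\sigma(a)\ne v$.
- **(T3)** $[1,yb,?]$, $[1,yz,1-\sigma(a)]$ and $[?,za,\sigma(a)]$ for every link $(a,b)$ with helpers $y,z$.
- **(T4)** $[1,yg,1]$ for the helper $y$ of the link $(h,g)$.

**Observation 4.2 (Inference Rules).** *The following hold in every $M\in\mathcal V$, for core actions $a,b$.*

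*Rule 1 [signs]. The action $a$ is idle or sets $\sigma(a)$. If $b$ requires $v$, then $(b,v)$ is a hypothesis.*

*Rule 2 [forced idle]. If $b$ requires $v$, then every $a\in(U\cup D)\setminus C(b,v)$ with $\sigma(a)\neq v$ is idle.*

*Rule 3 [forced effect]. If $b$ requires $v$, then every $a\in C(b,v)$ with $\sigma(a)=v$ sets $v$.*

*Rule 4 [goal]. If $g$ is idle, then $h$ has no precondition and sets 1.*

*Proof.* Rule 1 follows from T1. Rule 2 follows from T2 and Rule 1. For Rule 3, read the three trajectories of the link $(a,b)$ in order. The first gives $M(1,y)=v$, the second then forces $z$ to set $1-v$, and the third forces $a$ to set $v$.

For Rule 4, consider the link $(h,g)$. T4 gives $M(1,y)=1$, so $z$ sets 0. Hence $h$ is applied at 0 and sets 1. By T1 it is also applied at 1. □

The next two lemmas show that a hypothesis forces no further effects that could help the planner, and that the helpers give no shortcut. Their proofs are in Section 8.1.

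**Lemma 4.3.** *For each hypothesis $(b,v)$ there is a model $M^{b,v}\in\mathcal V$ in which $b$ requires $v$, the actions in $C(b,v)\cup\{g,h\}$ set their signs, and all other core actions are idle.*

**Lemma 4.4.** *A shortest safe plan contains no helper.*

**Simulating the Program.** For $w\in(U\cup D)^*$, let the *flag* $\varphi_{b,v}(w)$ be the sign of the last action of $w$ that lies in $C(b,v)$, or 0 if there is none. Thus $\varphi_{b,v}(w)=M^{b,v}(0,w)$.

**Lemma 4.5.** *Let $w\in(U\cup D)^*$ and let $b$ be a core action. The precondition of $b$ holds after $w$ in every $M\in\mathcal V$ if and only if $\varphi_{b,v}(w)=v$ for every hypothesis $(b,v)$.*

*Proof.* Necessity follows from Lemma 4.3. Conversely, suppose that $b$ requires $v$ in $M$. Then $(b,v)$ is a hypothesis, so $\varphi_{b,v}(w)=v$. If $w$ contains an action of $C(b,v)$, the last one sets $v$ by Rule 3. If it contains none, then $v=0$ is the initial value. By Rules 1 and 2, no action of $w$ outside $C(b,v)$ sets $1-v$. Hence $M(0,w)=v$. □

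*Proof of Theorem 4.1.* The construction takes polynomial time, and $\mathcal V\neq\emptyset$ by Lemma 4.3. Consider a word
$$w=u_0\,d_{j_1}u_{j_1}\cdots d_{j_t}u_{j_t}. \tag{2}$$
Let $S$ be the memory obtained from $X_0$ by the updates of $j_1,\dots,j_t$. Then
$$\varphi_{d_j,0}(w)=0\iff x_j\in S. \tag{3}$$
Indeed, this holds after $u_0$. Appending $d_iu_i$ makes the flag 1 if $x_j\in\mathrm{Del}_i$, makes it 0 if $x_j\in\mathrm{Add}_i\setminus\mathrm{Del}_i$, and otherwise preserves it.

Suppose that $j_1,\dots,j_t$ is a run reaching the final location. By Table 2 and (3), every action of $wg$ meets the condition of Lemma 4.5. So $wg$ is applicable in every $M\in\mathcal V$. If $g$ sets 1, then $h$ is applicable and preserves 1 by Rule 1. Otherwise Rule 4 applies. Hence $wgh$ is safe.

Conversely, let $\pi$ be a shortest safe plan, and let $w$ be its longest prefix in $(U\cup D)^*$. In $M^{h,1}$ the value after $w$ is 0. So $\pi$ neither ends there nor continues with $h$, and by Lemma 4.4 it continues with $g$. We apply Lemma 4.5 along $wg$.

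1. Every core action $b\neq u_0$ has a hypothesis $(b,1)$, whose flag is initially 0. So $w$ begins with $u_0$. The hypothesis $(u_0,0)$ prevents a second occurrence.
2. Immediately after an action of $U$, all flags $\varphi_{u_j,0}$ are 1. Immediately after an action of $D$, the flags $\varphi_{d_j,1}$ and $\varphi_{g,1}$ are 0. So $w$ alternates between $U$ and $D$ and ends in $U$.
3. Given this alternation, $(u_j,0)$ forces the action before $u_j$ to be $d_j$, for $j\geq1$. So $w$ has the form (2).
4. Likewise, $(d_j,1)$ forces the action $u_i$ before $d_j$ to satisfy $\mathrm{tgt}(i)=\mathrm{src}(j)$, and $(g,1)$ forces the last location to be final.
5. By (3), every tested atom is in memory.

Thus $w$ encodes a run reaching the final location.

For the length bound, use a counter with locations $1,\dots,k+1$ and atoms $\mathsf{zero}_i,\mathsf{one}_i$ for $i\le k$. It starts at location 1 with exactly the $\mathsf{zero}$ atoms. At location $i\le k$, one instruction tests $\mathsf{zero}_i$, replaces it by $\mathsf{one}_i$, and moves to 1. Another tests $\mathsf{one}_i$, replaces it by $\mathsf{zero}_i$, and moves to $i+1$. The unique run needs at least $2^k$ steps to reach the final location $k+1$. Each atom is added by one instruction and each location has at most two outgoing instructions, so there are $O(k)$ links and $n=O(k)$. □

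The length bound also limits compilation. On these one-fluent instances, any solvable classical problem whose plans are all safe plans must have $\Omega(n)$ fluents.

## 5 The Conformant Problem of EPI-SAM

The reduction above depends on the connection between preconditions and effects, which EPI-SAM discards. This moves the threshold for hardness by exactly one fluent.

**Theorem 5.1.** *Deciding whether an EPI-SAM plan exists is in P for one fluent and PSPACE-hard for two.*

**One Fluent.** Call an action *free* if it has no precondition in any member of $\mathcal V$. In a shortest EPI-SAM plan, every action after the first is free. Indeed, if such an action may require $v$, then the value before it is $v$ under all consistent effects. For $v=1$ we could stop there, and for $v=0$ we could start there.

We therefore seek an action $a$ that requires 1 in no member of $\mathcal V$, and a word $w$ of free actions, with $M(0,aw)=1$ for all $M\in\mathcal V$. Start with $w$ empty. While some free $b$ not in $w$ satisfies $M(1,bw)=1$ for all $M\in\mathcal V$, replace $w$ by $bw$. Then test every candidate $a$. By Lemma 3.1 this takes polynomial time, and any word that passes is an EPI-SAM plan.

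For completeness, suppose that $aw'$ is a solution with $w'$ a word of free actions. The final word $w$ satisfies $M(1,w)=1$ for all $M\in\mathcal V$. We claim that it contains every action of $w'$. Otherwise, let $b$ be the last action of $w'$ missing from $w$, and fix $M\in\mathcal V$.

- If some action of $w$ is not idle, then $M(1,bw)=M(1,w)=1$.
- If all are idle, then so are all actions after $b$ in $w'$. Hence $b$ does not set 0, and again $M(1,bw)=1$.

The loop would thus have continued, which proves the claim. The same two cases now give $M(0,aw)=1$: in the second, all of $w'$ is idle, so $a$ sets 1.

**Two Fluents.** Let $Q$ be a finite set with *rules* $q\leftarrow R$, where $q\in Q$ and $\emptyset\ne R\subseteq Q$. Given $S_0\subseteq Q$, define
$$S_{t+1}=\{q:\ R\subseteq S_t\text{ for some rule }q\leftarrow R\}.$$
It is PSPACE-hard to distinguish whether a given $r\in Q$ lies in no $S_t$ or in $S_t$ for all large $t$. This is essentially emptiness for unary alternating automata [Holzer, 1995]. To see it directly, take a deterministic polynomial-space Turing machine, and let $Q$ consist of pairs (cell, content), where a content includes the head's state if the head is present. Rules derive the next content of a cell from its neighborhood, so $S_t$ is the configuration at time $t$. Let the machine remain in a fixed configuration once it accepts, and let $r$ describe the head's cell there.

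We write states as $f_0f_1$ and take $I=00$, $G=10$. The actions and their *intended preconditions* are:

- *letters* $q^0,q^1$ for each $q\in Q$, which require nothing;
- $c_0$ and $c_1$, where $c_i$ requires $f_i=1$;
- $\alpha$, which requires $00$, and $\omega$, which requires $f_1=1$.

For $R\subseteq Q$, let $R^i$ list the letters $q^i$ with $q\in R$ in any order. Put
$$H_0=\{q^1:q\in Q\}\cup\{c_0,c_1,\omega\},\qquad H_1=\{q^0:q\in Q\}\cup\{c_0,c_1\}.$$
The *threats* to $f_i$ are the letters $q^i$, together with $\alpha$ when $i=0$. Their *repairs* are the following words over $H_i$. The letter $q^i$ has the repair $c_{1-i}R^{1-i}$ for each rule $q\leftarrow R$. If $q\in S_0$, then $q^0$ also has the repair $\omega$. The only repair of $\alpha$ is $r^1$. The trajectories are:

- **(E1)** $[s,a,??]$ for each action $a$ and each state $s$ satisfying its intended precondition.
- **(E2)** $[11,a,f_i{=}1]$ for each $a\in H_i$.
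- **(E3)** $[11,a\rho,f_i{=}1]$ for each threat $a$ to $f_i$ and each repair $\rho$ of $a$, with $00$ in place of $11$ when $a=\alpha$.
- **(E4)** $[00,\alpha,f_1{=}1]$ and $[11,\omega,f_1{=}0]$.

**Lemma 5.2.** *These trajectories have a consistent model. If $r\in S_t$ for some odd $t$, there is an EPI-SAM plan. If some plan succeeds in all consistent models with the intended preconditions, then $r\in S_t$ for some $t$.*

The proof is in Section 8.2, and it completes the proof of Theorem 5.1. The lemma also shows that two fluents are hard even if the planner is told the true preconditions.

## 6 Sensing During Execution

**Theorem 6.1.** *Deciding whether a safe policy exists is in P for one fluent, coNP-complete for every fixed $|F|\ge2$, and PSPACE-complete when $|F|$ is unbounded.*

A *fact* is a condition $M_f(v,a)=v'$ on a single action. Observing a transition $\langle s,a,s'\rangle$ yields a set $K(s,a,s')$ with one fact per fluent. Let $\mathcal V_K$ consist of the members of $\mathcal V$ that satisfy a set $K$ of facts. A *position* is a pair $(s,K)$ with $\mathcal V_K\ne\emptyset$, so $|K|\le 2n|F|$.

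An action $a$ is *certain* at $(s,K)$ if it is applicable in $s$ throughout $\mathcal V_K$. Its *outcomes* are the positions of the form $(s',K\cup K(s,a,s'))$. Lemma 3.1 recognizes positions and certain actions in polynomial time.

A position is *winning* if one policy succeeds from $s$ throughout $\mathcal V_K$, and *losing* otherwise. At a losing position, $s$ is not a goal state and every certain action has a losing outcome, since otherwise we could combine the policies of its outcomes. We must decide whether $(I,\emptyset)$ is winning.

**Definition 6.2 (Trap).** A *trap* is a set $W$ of positions that includes one with state $I$, includes none with a goal state, and has the following property. For every $(s,K)\in W$ and every action $a$ certain there, some $(s',K')\in W$ satisfies $K'\supseteq K\cup K(s,a,s')$.

**Lemma 6.3.** *If a trap exists, there is no safe policy. If there is no safe policy, there is a trap with at most $(n+1)^{2^{|F|}}$ positions.*

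*Proof.* Given a trap and a policy, start at a position with state $I$ and answer each certain action with the successor provided by the trap. Every model in the current $\mathcal V_K$ reproduces the history so far. If the policy stops or chooses an action that is not certain, it fails in such a model. If it continues forever, then $K$ stabilizes, and it runs forever in every model of the final $\mathcal V_K$.

Now suppose that $(I,\emptyset)$ is losing. Call a losing position $(s,K)$ *maximal* if no $(s,K')$ with $K'\supsetneq K$ is a losing position. For each maximal position and each action certain there, choose a losing outcome, enlarge its set of facts to make it maximal, and draw an edge to the result. The positions reachable from one maximal position with state $I$ form a trap.

Sets of facts only grow along edges. By maximality, two positions on a path that have the same state are equal. A simple path thus has at most $2^{|F|}$ positions. Every out-degree is at most $n$, which gives the bound. □

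*Proof of Theorem 6.1.*

**One Fluent.** Start with $K=\emptyset$. While an untried action $a$ is certain at $(0,K)$, add the fact $M(0,a)=0$, and accept if $\mathcal V_K$ becomes empty. If we accept, a safe policy tries these actions in order and stops when the value becomes 1. If the loop ends without accepting, $\{(0,K)\}$ is a trap.

**A Fixed Number of Fluents.** By Lemma 6.3, negative instances have certificates of polynomial size that can be checked in polynomial time. So the problem is in coNP.

For hardness, take a 3-CNF formula. Use two fluents, $I=00$, and the goal $f_1=1$. There is a reset action $e$, and there are actions $a_\lambda,b_\lambda$ for each literal $\lambda$. The trajectories are $[10,e,00]$, the three trajectories
$$[00,\,b_\lambda,\,?0],\qquad [00,\,b_\lambda b_{\neg\lambda},\,10],\qquad [?0,\,b_\lambda a_\lambda,\,??]$$
for each literal $\lambda$, and $[?0,\,a_\lambda a_\mu a_\nu,\,?1]$ for each clause $\lambda\vee\mu\vee\nu$. They are consistent with the model without preconditions in which $e$ sets $f_0=0$, every $b_\lambda$ sets $f_0=1$, and every $a_\lambda$ sets $f_1=1$.

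Suppose that the formula is unsatisfiable. The policy processes each literal $\lambda$ in turn, starting from $00$, and stops as soon as $f_1=1$. It applies $b_\lambda$, which leads to $00$ or $10$. In the second case $b_\lambda$ sets $f_0=1$, so the third displayed trajectory shows that $a_\lambda$ is applicable at $10$. The policy then applies $a_\lambda$, followed by $e$ if the state is still $10$.

In any consistent model, each variable has a literal $\lambda$ for which $b_\lambda$ sets $f_0=1$. Make one such literal false for each variable. This assignment falsifies some clause. One of that clause's actions sets $f_1=1$, and the policy applies it unless it has already reached the goal. Hence the policy is safe.

Suppose instead that the formula has a satisfying assignment. For $v\in\{0,1\}$ define a model $M^v$ as follows. The action $e$ sets $f_0=0$. For false $\lambda$, the action $b_\lambda$ sets $f_0=1$. For true $\lambda$, the action $a_\lambda$ requires $f_0=v$ and sets $f_1=1$. There are no other effects or preconditions. Filling the masked initial values with $v$ shows that $M^v\in\mathcal V$.

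To reach the goal in these models, a policy must apply $a_\lambda$ for some true $\lambda$. Its executions in $M^0$ and $M^1$ agree until it first does so, and one of them then fails. So no policy is safe.

**An Unbounded Number of Fluents.** We recurse on shrinking sets of models, as van der Vegt et al. [2023] do for explicit environments. A certain action with only one outcome leaves $\mathcal V_K$ unchanged, so we need not update $K$ after it. A position $(s,K)$ is winning exactly when a sequence of such actions leads either to a goal state, or to a state where some certain action has several outcomes, all winning. For necessity, follow a successful policy until it stops or first branches. For sufficiency, combine the policies of the outcomes.

Each of those outcomes has a strictly larger set of facts, so the recursion has depth at most $2n|F|+1$. Each level is a reachability test on states that enumerates outcomes one at a time. By Savitch's theorem, the total space is polynomial.

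For hardness, take a classical problem. For each action, give two fully observed transitions, from the states that extend its precondition with all zeros and with all ones. Every consistent model permits every transition of the original model, and the original model is consistent. So a safe policy exists exactly when the classical problem is solvable. □

## 7 Conclusion and Future Work

We classified safe planning from partially observed trajectories by the number of fluents. One fluent already gives the full complexity of safe plans, and two give that of EPI-SAM plans. Sensing lowers the complexity to coNP for any fixed number of fluents. These are worst-case results, and they do not conflict with the sample bounds of Juba et al. [2023] under bounded concealment.

Two questions remain. The worst-case length of a shortest safe plan with one fluent lies between $2^{\Omega(n)}$ and $3\cdot n!$, and we do not know its order. Also, our one-fluent reduction masks the first or last state of some trajectories. We have not determined the complexity of that case when both are always observed.

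## 8 Supplementary Material

### 8.1 Proofs for the One-Fluent Reduction

For a link $(a,b)$ with $\tau=\sigma(a)$, we use two settings of its helpers. The link is *on* if $y$ sets $\tau$ and $z$ sets $1-\tau$. It is *off* if $y$ sets $1-\tau$ and $z$ is idle. Both settings give the observed final value in $[1,yz,1-\tau]$.

*Proof of Lemma 4.3.* Give the core actions the stated effects, and let "$b$ requires $v$" be the only precondition. Turn a link $(a,b')$ on if $(b',\sigma(a))=(b,v)$, and off otherwise. We check each group of trajectories.

*T1.* In $[?,a,\sigma(a)]$ with $a\ne b$, start from $\sigma(a)$. For $a=b$, start from $v$. Then either $v=\sigma(b)$, or $b\in U\cup D$ and $b$ sets its sign by (1). The other three trajectories are valid because $(u_0,1)$, $(g,0)$ and $(h,0)$ are not hypotheses.

*T2.* Start $[?,ab',?]$ from $v$, which makes $a$ applicable. Only the case $b'=b$ needs checking. If the trajectory comes from the hypothesis $(b,v)$, then $a$ is idle. If it comes from $(b,1-v)$, then $\sigma(a)=v$. In both cases the value before $b$ is $v$.

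*T3.* Consider a link $(a,b')$. If $b'=b$, then either the link is on and $\sigma(a)=v$, or it is off and $\sigma(a)=1-v$. In both cases $y$ sets $v$, so $[1,yb',?]$ is valid. If $b'\neq b$, that trajectory imposes nothing. The second trajectory is valid in both settings.

For $[?,za,\sigma(a)]$, suppose first that the link is on. Then $a\in C(b,v)\cup\{h\}$ sets its sign, and it has no precondition because $a\ne b$. If the link is off, then $z$ is idle and we reuse the initial value chosen for $[?,a,\sigma(a)]$.

*T4.* Applicability was checked under T3, and $g$ sets 1. □

*Proof of Lemma 4.4.* A helper $y$ occurs in $\mathcal T$ only directly after an observed 1. Making $y$ require 1 therefore keeps any model consistent, without changing its effects. If a safe plan uses $y$, the value before it must be 1 in every member of $\mathcal V$. The preceding prefix is then a shorter safe plan.

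So if a shortest safe plan contains a helper, the first one is the $z$ of some link $(a,b)$. Put $\tau=\sigma(a)$. Consider two models in which all core actions set their signs, all other links are off, and only $z$ has a precondition.

- In the first, the link is on and $z$ requires $\tau$. We start $[?,za,\tau]$ from $\tau$.
- In the second, the link is off and $z$ requires $1-\tau$. We start $[?,za,\tau]$ from $1-\tau$.

In each model, both occurrences of $z$ in $\mathcal T$ are applicable and all observed final values are correct. So both models are in $\mathcal V$. They agree on the core actions, so the plan reaches the same value before $z$ in both. The action $z$ is then inapplicable in one of them, a contradiction. □

### 8.2 Proof for the Two-Fluent Reduction

*Proof of Lemma 5.2.* Any effects that give the final observations in E2–E4 form a consistent model together with the intended preconditions. Indeed, the first action of every trajectory is applicable. The only later actions with preconditions are $c_{1-i}$ directly after $q^i$, and $\omega$ directly after $q^0$. These trajectories start at $11$, and by E2 the letter preserves the required value.

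We use two such models. In $N$, the action $\alpha$ sets both fluents to 1, the action $\omega$ sets $f_1=0$, and there are no other effects. In $N'$, every letter additionally sets both fluents to 1.

**Constructing a Plan.** Suppose that $r\in S_t$ with $t$ odd, and let
$$\pi=\alpha\;S_t^1\,c_0\;S_{t-1}^0\,c_1\cdots S_1^1\,c_0\;S_0^0\,\omega .$$
By E1, consistent models have no preconditions beyond the intended ones. The action $\alpha$ is applicable in $I$, and $\omega$ sets $f_1=0$ by E4. It remains to show that $f_i=1$ wherever it is *needed*: before each $c_i$, before $\omega$ if $i=1$, and after $\omega$ if $i=0$.

Define the *window* of an occurrence of a threat to $f_i$ as the actions between it and the next point where $f_i=1$ is needed. By the definition of the sets $S_k$, every window in $\pi$ contains all actions of some repair of its threat.

Fix consistent effects and a point where $f_i=1$ is needed. Some earlier action sets $f_i$. For $i=1$ this is $\alpha$, by E4. For $i=0$ it is $\alpha$ or $r^1$, by E3. The last such action $a$ either lies in $H_i$ or is a threat to $f_i$. In the first case it sets 1 by E2. In the second case all actions of one of its repairs are idle on $f_i$, so it sets 1 by E3. Hence $\pi$ is an EPI-SAM plan.

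**Reading a Plan.** Let $\pi$ succeed in all consistent models with the intended preconditions. In $N$, it must consist of some letters, then $\alpha$, then a word $w$ over the letters and $c_0,c_1$, then $\omega$, and finally letters and copies of $c_0$. In $N'$, a letter before $\alpha$ makes $\alpha$ inapplicable, and a letter after $\omega$ violates the goal. So $\pi=\alpha w\omega c_0^k$ for some $k\ge0$. For every $k$, the value $f_0=1$ is needed directly after $\omega$. Define windows in $\alpha w\omega$ as above.

We claim that the window of every threat $a$ to $f_i$ contains all actions of some repair of $a$. Otherwise, change $N$ on $f_i$ so that $a$ sets 0 and every action of $H_i$ absent from the window sets 1. Each repair of $a$ now contains an action that sets $f_i=1$ and none that sets $f_i=0$. So E3 holds for $a$. All other final observations keep their values, and the model is consistent. But nothing in the window sets $f_i=1$, so $\pi$ fails at the end of the window. This proves the claim.

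Call $c_0$ a *test* of type 0, and call $c_1$ and $\omega$ tests of type 1. The window of a letter $q^i$ contains no test of type $i$, and by the claim it contains one of type $1-i$. So the first test after $q^i$ has type $1-i$. Let the *rank* of this occurrence be the number of changes of type in the sequence of tests following it in $\alpha w\omega$. We show by induction on $t$ that if an occurrence of $q^i$ has rank $t$, then $q\in S_t$.

- If the repair given by the claim is $\omega$, then $i=0$ and $q\in S_0$. All later tests lie in the window and have type 1, so $t=0$.
- Otherwise, the window contains the letters of $R^{1-i}$ for some rule $q\leftarrow R$. The tests between $q^i$ and any of these letters have type $1-i$, and the first test after that letter has type $i$. Each of these letters therefore has rank $t-1$. Since $R\neq\emptyset$, we have $t\ge1$. By induction $R\subseteq S_{t-1}$, and so $q\in S_t$.

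Finally, the window of $\alpha$ contains $r^1$. Hence $r\in S_t$ for some $t$. □
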